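\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}

\title{A Short Proof of the Sparse Eigenvalue Error Bound\\
for Non-convex Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan and Zhang bounded the estimation error of least squares with a concave
regularizer under a sparse eigenvalue condition that depends on the
regularizer. We give a short, self-contained proof of their theorem. The error
vector is replaced by a single sparse vector, to which the sparse eigenvalue
bounds are applied once. No decomposition into blocks or into a convex
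combination of sparse vectors is needed. The argument also gives a weaker
condition and a smaller constant, and it extends to approximate global and
approximate stationary (AGAS) solutions.
\end{abstract}

\section{Introduction}

A linear model with more unknowns than samples can still be estimated if its
parameter is sparse. A common estimator minimizes the squared loss plus a
regularizer such as the $\ell_1$-norm, the $\ell_q$-norm with $q<1$, or the
log-sum penalty. An \emph{estimation condition} is a requirement on the design
matrix under which this estimator is accurate. Conditions based on
\emph{sparse eigenvalues} (SE) describe the design only on sparse vectors,
whereas the estimation error need not be sparse. Bridging this gap is the main
work in any proof that uses them.

There are two established ways to do so. The first sorts the error and cuts it
into blocks of equal size. Foucart and Lai \cite{FL} treated the $\ell_q$-norm
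in this way. Pan and Zhang \cite[Theorem 3]{PZ} combined that analysis with the
optimality estimates of C.-H.~Zhang and T.~Zhang \cite{ZZ} to cover a general
family of concave regularizers. Their theorem is the subject of this paper. The
later study of the log-sum penalty in \cite{PHZ} uses the same blocks.

The second way writes the small part of the error as a convex combination of
sparse vectors. It is due to Cai and Zhang \cite{CZ} and to Xu and Xu
\cite{XX}, and it gives sharp conditions for $\ell_1$-minimization \cite{CZ}.
Traonmilin and Gribonval \cite{TG} extended the argument of \cite{CZ} to
general cones, and R.~Y.~Zhang \cite{RZ} recently used the decomposition to
obtain sharp conditions for the LASSO.

We observe that only one linear functional of the error has to be estimated, so
one sparse vector, chosen for that functional, is enough. This leads to the
following contributions.

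\begin{itemize}
\item We prove the theorem of Pan and Zhang with its original hypotheses and
constant. The proof quotes no result on sparse estimation.
\item The same proof lowers the order of the SE from $2t$ to $s+t$ and allows a
larger ratio of eigenvalues. It needs no lower bound on the non-zero components
of the true parameter.
\item With a different choice of one threshold, it gives the error bound for
AGAS solutions in \cite[Theorem 6]{PZ}.
\end{itemize}

\textbf{Denotation.} For $\cT\subseteq\{1,\dots,p\}$, we write $\bar\cT$ for
its complement and $|\cT|$ for its size. The vector $\theta_\cT\in\mathbb R^p$
agrees with $\theta$ on $\cT$ and vanishes elsewhere. A vector is $k$-sparse if
at most $k$ of its components are non-zero. Results of \cite{PZ} are numbered
as in the arXiv version.

\section{Preliminaries}

The setting is that of \cite{PZ}. We observe $y=X\theta^*+e$, where
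$X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$ and the true parameter
$\theta^*$ has support $\cS$ of size $s\ge1$. A \emph{global solution}
$\hat\theta$ is any minimizer of
\begin{equation}\label{eq:F}
\cF(\theta)=\frac1{2n}\|y-X\theta\|_2^2+\cR(\theta),\qquad
\cR(\theta)=\sum_{i=1}^p r(|\theta_i|).
\end{equation}
The \emph{basis function} $r$ is continuous, non-decreasing and concave on
$[0,\infty)$, with $r(0)=0$. Hence $r(a)/a$ is non-increasing, and so $r$ is
subadditive. Together with Jensen's inequality, this gives
\begin{align}
\bigl|r(|a|)-r(|a'|)\bigr|&\le r(|a-a'|) && (a,a'\in\mathbb R),\label{eq:sub}\\
r(a)&\ge r(b)\min\{1,a/b\} && (a\ge0,\ b>0),\label{eq:cap}\\
\cR(\theta_\cT)&\le s\,r\bigl(\|\theta_\cT\|_2/\sqrt s\bigr)
 && (|\cT|=s).\label{eq:jensen}
\end{align}
We put
\[
A=X^TX/n,\qquad \xi=\max_i\|x_i\|_2^2/n,\qquad
\lambda^*=\inf_{a>0}\{\xi a/2+r(a)/a\}.
\]

\begin{definition}[Zero Gap]
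A number $\rho\ge0$ is a zero gap of $\theta$ if $|\theta_i|\ge\rho$ whenever
$\theta_i\ne0$.
\end{definition}

\begin{definition}[Null Consistency \cite{ZZ}]
For $0<\eta<1$, the regression is $\eta$-null consistent if $0$ minimizes
\eqref{eq:F} when $y$ is replaced by $e/\eta$. We then write
$\alpha=(1+\eta)/(1-\eta)$.
\end{definition}

\begin{definition}[Sparse Eigenvalue]
Numbers $0<\kappa_-\le\kappa_+$ are SE bounds of order $k$ if
$\kappa_-\|z\|_2^2\le\langle z,Az\rangle\le\kappa_+\|z\|_2^2$ for every
$k$-sparse $z$.
\end{definition}

Given SE bounds, we abbreviate
\[
c=\frac{\kappa_++\kappa_-}2,\qquad d=\frac{\kappa_+-\kappa_-}2,\qquad
\varrho=\frac{1+\sqrt2}4\Bigl(\frac{\kappa_+}{\kappa_-}-1\Bigr).
\]

\section{Sparse Estimation of Global Solutions}

The regularizer enters the estimation condition through
\[
H(\rho)=\sqrt{\frac st}\;
\frac{r^{-1}(r(\rho)/s)}{r^{-1}(\alpha r(\rho)/t)}\quad(\rho>0),
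\qquad H(0)=\lim_{\rho\to0+}H(\rho),
\]
which is denoted by $H_r(\rho,\alpha,s,t)$ in \cite{PZ}. Here $r^{-1}$ is
defined on the range of $r$, an interval with left endpoint $0$. The main
theorem of Pan and Zhang reads as follows.

\begin{theorem}[Parameter Estimation of Global Solutions \cite{PZ}]
\label{thm:main}
Let $\rho_0$ be a zero gap of both $\hat\theta$ and $\theta^*$, and let
$t\ge\alpha s$ be an integer. Assume that
\begin{enumerate}
\item $r$ is invertible, and $r^{-1}(a/s_1)/r^{-1}(a/s_2)$ is non-decreasing in
$a$ whenever $s_2\ge s_1\ge1$;
\item the regression is $\eta$-null consistent;
\item with $H=H(\rho_0)$, the SE bounds of order $2t$ satisfy
\begin{equation}\label{eq:old}
\kappa_+/\kappa_-<4(\sqrt2-1)H+1 .
\end{equation}
\end{enumerate}
Then
\[
\|\hat\theta-\theta^*\|_2\le C_1\lambda^*,\qquad
C_1=\frac{(1+\sqrt2)(1+\eta)\sqrt t}{\kappa_-}\cdot\frac{H+1/2}{H-\varrho}.
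\]
\end{theorem}

Our argument naturally produces the next statement. Theorem~\ref{thm:main}
follows from it by two scalar inequalities, with $2$ in place of the leading
factor $1+\sqrt2$.

\begin{theorem}[Parameter Estimation under a Weaker Condition]\label{thm:new}
Let $\rho_0$ be a zero gap of $\hat\theta$, let $t\ge\alpha s$ be an integer,
and assume conditions 1 and 2 of Theorem~\ref{thm:main}. Put $H=H(\rho_0)$ and
$h=H/\sqrt{1+H^2}$. If SE bounds of order $s+t$ satisfy $d<ch$, then
\[
\|\hat\theta-\theta^*\|_2\le\frac{(1+\eta)\sqrt{s+t}}{ch-d}\,\lambda^* .
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}.

\section{Discussion on Theorems \ref{thm:main} and \ref{thm:new}}

\subsection{Comparison with the block decomposition}

Our proof and that of \cite{PZ} begin with the same two consequences of
optimality, which go back to \cite{ZZ} (Lemma~\ref{lem:opt} below). We also use
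condition 1 as \cite{PZ} does.

The proof in \cite{PZ} then partitions the sorted error into blocks and bounds
the sum of the block norms through $r^{-1}$. It estimates the two leading
blocks by a lemma whose proof is deferred to that of \cite[Theorem 3.1]{FL}.
Finally it solves an inequality in $r^{-1}$ and substitutes the result back
into both block estimates. Here these steps, including the part taken from
\cite{FL}, are replaced by one application of Lemma~\ref{lem:one}, which ends
in a linear inequality.

\subsection{Comparison with the convex decomposition}

The closest arguments to Lemma~\ref{lem:one} are those of \cite{CZ} and
\cite{XX} for the $\ell_1$-norm. From the proof of \cite[Theorem 1.1]{CZ} we
take the idea of splitting the error at a threshold and counting the large
components. Inequality \eqref{eq:cap} makes this count work for any concave
$r$; similar comparisons with the capped $\ell_1$-norm appear in \cite{ZZ}.

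Both \cite{CZ} and \cite{XX} construct a convex decomposition of the small part
by induction. Xu and Xu pair the large part with each piece and use restricted
orthogonality. Cai and Zhang insert the pieces into a quadratic identity with
two tuned parameters, which in the noisy case leaves a quadratic inequality to
solve. We use only the elementary dual form of the decomposition: a sum with
weights in $[0,1]$ and total weight at most $m$ is largest when the weight sits
on the $m$ largest terms. In place of the identity we use the bound
$\|A-cI\|\le d$ on sparse supports, which is the standard operator form of
restricted isometry \cite[Chapter 6]{FR}. The simplification comes from
combining these two familiar facts.

\subsection{The weaker SE condition}

The condition $d<ch$ is equivalent to
\[
\kappa_+/\kappa_-<\bigl(H+\sqrt{1+H^2}\bigr)^2 .
\]
This bound grows quadratically in $H$, while \eqref{eq:old} is linear. At $H=1$
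the two are about $5.83$ and $2.66$. For the $\ell_1$-norm,
$H=\alpha^{-1}\sqrt{t/s}$ and the condition reads
$d/c<\sqrt{t/(t+\alpha^2s)}$. As $\alpha\to1$ this becomes the threshold of
\cite{CZ}, which is shown there to be asymptotically sharp for constrained
$\ell_1$-minimization when $t/s\ge1/3$. We make no claim of sharpness for other
regularizers.

\section{Sparse Estimation of AGAS Solutions}

Let $\mu,\nu\ge0$. As in \cite{PZ}, $\tilde\theta$ is an \emph{AGAS solution}
if $\cF(\tilde\theta)\le\cF(\theta^*)+\mu$ and the directional derivative of
$\cF$ at $\tilde\theta$ is at least $-\nu$ in every unit direction. Let
$\dot r(0+)$ be the right derivative of $r$ at $0$. We assume that
\[
\tilde\epsilon=\dot r(0+)+\eta\lambda^*+\nu
\qquad\text{and}\qquad
\beta=r^{-1}\bigl(\mu/(1-\eta)\bigr)
\]
are defined and finite.

\begin{theorem}[Parameter Estimation of AGAS Solutions]\label{thm:agas}
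Assume conditions 1 and 2 of Theorem~\ref{thm:main}. Let $\rho_0$ be a zero gap
of an AGAS solution $\tilde\theta$, let $t\ge\alpha s+1$ be an integer, and put
\[
G=\frac{\sqrt{st}}{t-1}\;
\frac{r^{-1}(r(\rho_0)/s)}{r^{-1}(\alpha r(\rho_0)/(t-1))},
\]
understood as a limit if $\rho_0=0$. If the SE bounds of order $2t$ satisfy
$\kappa_+/\kappa_-<4(\sqrt2-1)G+1$, then
\[
\|\tilde\theta-\theta^*\|_2\le
\frac{2\sqrt t\,(G+1/2)}{\kappa_-(G-\varrho)}\,\tilde\epsilon
+\frac{(1+\varrho)G}{\sqrt t\,(G-\varrho)}\,\beta .
\]
\end{theorem}

This implies \cite[Theorem 6]{PZ}. The bound there has
$(1+\sqrt2)\bigl(G+\frac{\varrho+t/2}{t-1}\bigr)$ in place of $2(G+1/2)$, and
$1+2\varrho$ in place of $1+\varrho$.

\section{Conclusion}

The error bounds of Pan and Zhang follow from the basic optimality estimates
and a comparison of the error with one sparse vector. In that comparison the
regularizer serves only to fix the threshold between large and small
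components. Global and AGAS solutions correspond to two choices of this
threshold.

\section{Technical Proofs}\label{sec:proofs}

We need two lemmas. The first is known \cite{ZZ,PZ}, and we include its usual
proof.

\begin{lemma}\label{lem:opt}
Under $\eta$-null consistency, $\|X^Te/n\|_\infty\le\eta\lambda^*$, and
$\Delta=\theta-\theta^*$ has the following properties.
\begin{enumerate}
\item If $\theta$ is a global solution, then
$\|A\Delta\|_\infty\le(1+\eta)\lambda^*$.
\item If $\cF(\theta)\le\cF(\theta^*)+\mu$, then
$\cR(\Delta_{\bar\cS})\le\alpha\cR(\Delta_\cS)+\mu/(1-\eta)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
1. Moving the $i$-th component of a minimizer $\theta$ by $\pm a$ cannot
decrease $\cF$. By \eqref{eq:sub}, it follows that
$a|x_i^T(y-X\theta)|/n\le\xi a^2/2+r(a)$ for all $a>0$. Thus
$\|X^T(y-X\theta)/n\|_\infty\le\lambda^*$. The same argument for the response
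$e/\eta$ and its minimizer $0$ gives $\|X^Te/n\|_\infty\le\eta\lambda^*$. Now
use $X\Delta=e-(y-X\theta)$.

2. Let $Q=\|X\Delta\|_2^2/(2n)$. Null consistency, tested at $\Delta$, gives
$e^TX\Delta/n\le\eta Q+\eta\cR(\Delta)$. With \eqref{eq:sub},
\[
\mu\ge Q-e^TX\Delta/n+\cR(\Delta_{\bar\cS})-\cR(\Delta_\cS)
\ge(1-\eta)\cR(\Delta_{\bar\cS})-(1+\eta)\cR(\Delta_\cS).\quad\blacksquare
\]

\begin{lemma}\label{lem:one}
Let $t\ge1$ be an integer and let $\kappa_\pm$ be SE bounds of order $s+t$.
Suppose that $\Delta\in\mathbb R^p$ satisfies
$\cR(\Delta_{\bar\cT})\le t\,r(b)$, where $|\cT|=s$ and $r(b)>0$. Put
\[
\cU=\cT\cup\{i:|\Delta_i|\ge b\},\qquad u=\Delta_\cU,\qquad
N=\sqrt{\|u\|_2^2+tb^2}.
\]
Then $\|\Delta\|_2\le N$ and
$c\|u\|_2\le dN+\sqrt{s+t}\,\|A\Delta\|_\infty$.
\end{lemma}

\noindent\textbf{Proof.}
Let $v=\Delta-u$ and $m=t-|\cU\setminus\cT|$. Summing \eqref{eq:cap} over
$\bar\cT$ gives $|\cU\setminus\cT|+\|v\|_1/b\le t$. So $m\ge0$, and the weights
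$|v_i|/b$ lie in $[0,1]$ and add up to at most $m$. In particular
$\|v\|_2^2\le tb^2$, which is the first claim.

Let $g=Au$. Let $\cJ$ consist of the $m$ indices in $\bar\cU$ with the largest
$|g_i|$, or of all of $\bar\cU$ if it has fewer than $m$ elements. Define
\[
z=u-b\,\mathrm{sgn}(g)_\cJ .
\]
The bound on the weights gives $\langle g,v\rangle\ge-b\sum_{i\in\cJ}|g_i|$,
that is, $\langle u,A\Delta\rangle\ge\langle u,Az\rangle$. Both $u$ and $z$ are
supported on $\cU\cup\cJ$, which has at most $s+t$ elements. The principal
submatrix of $A-cI$ on this set has its eigenvalues in $[-d,d]$. Since
$\langle u,z\rangle=\|u\|_2^2$ and $\|z\|_2\le N$,
\[
c\|u\|_2^2-d\|u\|_2N\le\langle u,Az\rangle\le\langle u,A\Delta\rangle
\le\sqrt{s+t}\,\|u\|_2\|A\Delta\|_\infty .
\]
Divide by $\|u\|_2$; the claim is trivial if $u=0$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:new}}

Let $\Delta=\hat\theta-\theta^*$ and $E=\sqrt{s+t}\,\|A\Delta\|_\infty$. By
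Lemma~\ref{lem:opt}, it suffices to show that $(ch-d)\|\Delta\|_2\le E$. If
$\Delta$ is $(s+t)$-sparse, this follows from $h\le1$ and
\begin{equation}\label{eq:sparse}
(c-d)\|\Delta\|_2^2\le\langle\Delta,A\Delta\rangle\le E\|\Delta\|_2 .
\end{equation}

Otherwise $\hat\theta$ has more than $t$ non-zero components outside $\cS$. Put
$M=\cR(\Delta_\cS)$. Lemma~\ref{lem:opt} with $\mu=0$ gives
$\alpha M\ge\cR(\Delta_{\bar\cS})>t\,r(\rho_0)$, so $M>r(\rho_0)$. The number
$b=r^{-1}(\alpha M/t)>0$ exists, because $\alpha M/t\le M/s$ and $M/s$ is an
average of values of $r$. Apply Lemma~\ref{lem:one} with this $b$ and
$\cT=\cS$. By \eqref{eq:jensen} and condition 1 with $s_1=s$, $s_2=t/\alpha$,
\[
\|u\|_2\ge\|\Delta_\cS\|_2\ge\sqrt s\,r^{-1}(M/s)\ge H\sqrt t\,b .
\]
This includes $\rho_0=0$, since $H(0)=\inf_{\rho>0}H(\rho)$ by condition 1.
Hence $\|u\|_2\ge hN$, and Lemma~\ref{lem:one} gives
$(ch-d)\|\Delta\|_2\le(ch-d)N\le E$. $\blacksquare$

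\subsection{Proof of Theorem \ref{thm:main}}

Since $s\le t$, SE bounds of order $2t$ are also SE bounds of order $s+t$.
Condition \eqref{eq:old} says that $\varrho<H$. Moreover $d\le\kappa_-\varrho$,
and $t\ge\alpha s$ gives $s\le tH^2$. Therefore
\begin{equation}\label{eq:scalar}
\begin{gathered}
cH-d\sqrt{1+H^2}\ge(c-d)H-d\ge\kappa_-(H-\varrho)>0,\\
(s+t)(1+H^2)\le t(1+3H^2)\le4t(H+1/2)^2 .
\end{gathered}
\end{equation}
So Theorem~\ref{thm:new} applies and yields
\[
\|\hat\theta-\theta^*\|_2
\le\frac{\sqrt{(s+t)(1+H^2)}}{cH-d\sqrt{1+H^2}}\,(1+\eta)\lambda^*
\le\frac{2\sqrt t\,(H+1/2)}{\kappa_-(H-\varrho)}\,(1+\eta)\lambda^*
\le C_1\lambda^*.\quad\blacksquare
\]

\subsection{Proof of Theorem \ref{thm:agas}}

Let $\Delta=\tilde\theta-\theta^*$ and $E=\sqrt{s+t}\,\|A\Delta\|_\infty$.
Approximate stationarity in the coordinate directions, together with
\eqref{eq:sub}, gives $\|X^T(y-X\tilde\theta)/n\|_\infty\le\dot r(0+)+\nu$.
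Thus $\|A\Delta\|_\infty\le\tilde\epsilon$ by Lemma~\ref{lem:opt}. As
$\varrho<G$ and $s\le tG^2$, the inequalities \eqref{eq:scalar} hold with $G$
in place of $H$. Also $c=\kappa_-+d\le\kappa_-(1+\varrho)$. It therefore
suffices to prove
\begin{equation}\label{eq:goal}
\bigl(cG-d\sqrt{1+G^2}\bigr)\|\Delta\|_2\le\sqrt{1+G^2}\,E+cG\beta/\sqrt t .
\end{equation}
If $\Delta_{\bar\cS}=0$, this follows from \eqref{eq:sparse}.

Otherwise let $\cT$ index the $s$ largest magnitudes in $\Delta$, and put
$M=\cR(\Delta_\cT)$. Since $\tilde\theta$ has a non-zero component outside
$\cS$, we have $M>0$ and $M\ge r(\rho_0)$. Set
\[
b_0=r^{-1}\bigl(\alpha M/(t-1)\bigr),\qquad b=\bigl((t-1)b_0+\beta\bigr)/t .
\]
By Lemma~\ref{lem:opt} and concavity,
$\cR(\Delta_{\bar\cT})\le\cR(\Delta_{\bar\cS})\le\alpha M+r(\beta)\le t\,r(b)$,
so Lemma~\ref{lem:one} applies. By \eqref{eq:jensen} and condition 1 with
$s_1=s$, $s_2=(t-1)/\alpha$,
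\[
\|u\|_2\ge\sqrt s\,r^{-1}(M/s)\ge G(t-1)b_0/\sqrt t
=G\bigl(\sqrt t\,b-\beta/\sqrt t\bigr).
\]
The triangle inequality in $\mathbb R^2$ now gives
$GN\le\sqrt{1+G^2}\,\|u\|_2+G\beta/\sqrt t$. Multiplying by $c$ and using
$c\|u\|_2\le dN+E$ and $\|\Delta\|_2\le N$, we obtain \eqref{eq:goal}.
$\blacksquare$

\begin{thebibliography}{9}

\bibitem{CZ} T.~T. Cai and A.~Zhang. Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices. \emph{IEEE Transactions on
Information Theory}, 60:122--132, 2014. arXiv:1306.1154.

\bibitem{FL} S.~Foucart and M.-J. Lai. Sparsest solutions of underdetermined
linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Applied and
Computational Harmonic Analysis}, 26:395--407, 2009.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{PHZ} Z.~Pan, G.~Hou, and C.~Zhang. On the conditions of sparse
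parameter estimation via log-sum penalty regularization. arXiv:1308.6504, 2013.

\bibitem{PZ} Z.~Pan and C.~Zhang. Relaxed sparse eigenvalue conditions for
sparse estimation via non-convex regularized regression. arXiv:1306.3343, 2013.

\bibitem{TG} Y.~Traonmilin and R.~Gribonval. Stable recovery of low-dimensional
cones in Hilbert spaces: One RIP to rule them all. arXiv:1510.00504, 2015.

\bibitem{XX} G.~Xu and Z.~Xu. On the $\ell_1$-norm invariant convex $k$-sparse
decomposition of signals. arXiv:1305.6021, 2013.

\bibitem{ZZ} C.-H. Zhang and T.~Zhang. A general theory of concave
regularization for high-dimensional sparse estimation problems.
\emph{Statistical Science}, 27:576--593, 2012. arXiv:1108.4988.

\bibitem{RZ} R.~Y. Zhang. Sharp restricted isometry thresholds for global
minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

\end{thebibliography}
\end{document}
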